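# Memory and Radius in Localized $\mathcal H_2$ State Feedback Control on a Ring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal localized $\mathcal H_2$ controller confines each disturbance to $d$ hops, and its standard realization stores a copy of the affected region for every disturbance. We ask what localization costs when only $m$ controller states per subsystem are available. We study long rings of identical subsystems whose nearest-neighbor coupling enters through the input channel, under a nondegeneracy assumption on the centralized closed loop. For large $d$, the best static gain loses $\Theta(d^{-2})$ per subsystem relative to centralized control if the coupling is mirror symmetric. It loses $\Theta(d^{-1})$ if the centralized closed-loop spectrum has a nonzero winding number. In both cases we determine the loss for every $m$, up to constant factors and constants in an exponent. In particular, any fixed $m>0$ gives loss $e^{-\Theta(d)}$, as unlimited memory does. The controllers are explicit and distributed, and the lower bounds hold for all linear time-invariant controllers.

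## I. Introduction

In a large network one often wants each disturbance to affect only a small neighborhood. System Level Synthesis (SLS) makes this a convex constraint on the closed-loop maps [1], [2]. Yu, Wang and Anderson [3] solved the resulting infinite-horizon $\mathcal H_2$ problem by column-wise Riccati equations. Their realization has one sub-controller per disturbance, each as large as the localized region. On a scalar chain with radius $d$, this amounts to $2d+1$ controller states per subsystem. It is natural to ask *how much performance that memory buys*. The question is not convex, because controller order is a rank constraint that couples the columns.

Earlier work provides sufficient resources. Finite impulse response (FIR) designs have order proportional to their horizon [4], and lower-order approximate implementations are studied in [5]. Truncating the centralized gain has exponentially small loss in the truncation radius [6], but does not localize the closed loop. The closest result is that of Zhou and Matias [7]. For networks of subexponential growth with a local deadbeat property, they show that exactly localized FIR controllers reach loss $\epsilon$ per subsystem with radius and horizon $O(\log(1/\epsilon))$. To our knowledge, the least cost of exact localization under an order constraint has not been determined.

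In this work, we determine its order of magnitude for the rings of Section II under Assumption 1. Let $m$ be the average number of controller states per subsystem, and let $q=d\min\{m,1\}$. For large $d$ and rings much longer than $d$, the optimal loss per subsystem is as follows, up to constant factors.

| Ring (Definition III.1) | Static gain | $m$ states per subsystem |
|---|---|---|
| Mirror symmetric | $d^{-2}$ | $d^{-1}\min\{d^{-1},e^{-\Theta(q)}\}$ |
| Winding | $d^{-1}$ | $d^{-1}e^{-\Theta(q)}$ |

Thus bounded memory per subsystem already gives exponential accuracy. Without memory, cutting the ring into independent pieces has optimal order in the winding case. In the symmetric case, a gain built from overlapping wave packets does better. The lower bounds come from a Fredholm index.

*Notation.* We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. For an impulse response, $\|\Phi\|_F^2=\sum_k\|\Phi[k]\|_F^2$. The operator $1_S$ restricts a vector to the sites in $S$, and $\mathrm i=\sqrt{-1}$. Positive constants $c,C,d_0$ depend only on the local plant and cost data, and $c,C$ may change from line to line. **Throughout, $d\ge d_0$ and $N\ge Cd$.**

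## II. The Memory-Limited Localized $\mathcal H_2$ Problem

We consider $N$ subsystems, or sites, $i\in\mathbb Z/N\mathbb Z$, with $x^i\in\mathbb R^n$ and
$$x^i[t+1]=A_0x^i[t]+B_0\big(u^i[t]+H_1x^{i-1}[t]+H_{-1}x^{i+1}[t]\big)+w^i[t+1].\tag{1}$$
The pair $(A_0,B_0)$ is stabilizable. The stacked matrices are $B=I\otimes B_0$ and $A=I\otimes A_0+BH$, where $H$ is block circulant. Each subsystem can cancel the influence of its neighbors, which plays the role of the boundary assumption in [3]. The matrix $B_0$ need not be invertible.

*Example 1.* For $n=1$ and $B_0=1$ we obtain the scalar chain
$$x^i[t+1]=a_0x^i[t]+h_1x^{i-1}[t]+h_{-1}x^{i+1}[t]+u^i[t]+w^i[t+1].\tag{2}$$

### A. Localization

Let $\Phi_x,\Phi_u$ be the closed-loop maps (CLMs) from $w$ to $x$ and $u$, with $\Phi_x[0]=I$.

**Definition II.1.** A controller is *$d$-localizing* if, for all $k$, the $(i,j)$ block of $\Phi_x[k]$ vanishes when $\operatorname{dist}(i,j)>d$, and that of $\Phi_u[k]$ vanishes when $\operatorname{dist}(i,j)>d+1$.

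### B. Controller Memory

**Definition II.2.** A controller has *memory $m$* if it has a real realization
$$v[t+1]=A_Kv[t]+B_Kx[t],\qquad u[t]=C_Kv[t]+D_Kx[t]$$
with $\dim v\le mN$.

Memory $0$ means a static gain, and memory $\infty$ allows any finite order. We impose no sparsity or translation invariance on the realization.

### C. Problem Statement

Given $Q_0,R_0\succ0$, let $Q=I\otimes Q_0$, $R=I\otimes R_0$ and
$$J=\|Q^{1/2}\Phi_x\|_F^2+\|R^{1/2}\Phi_u\|_F^2 .$$
Let $J_\star$ be the cost of the centralized linear quadratic regulator (LQR). We study
$$\delta_N(d,m)=\inf\ \frac{J-J_\star}{N}\tag{P}$$
over internally stabilizing, $d$-localizing controllers with memory $m$. The case $m=\infty$ is the closed-loop problem posed in [3].

## III. Preliminaries on the Centralized Solution

The achievable CLMs are exactly the stable rational solutions of $\Phi_x[0]=I$ and $\Phi_x[k+1]=A\Phi_x[k]+B\Phi_u[k]$ [1]. They form an affine space, on which $J$ is a squared Hilbert norm minimized by the LQR. Hence
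$$J-J_\star=\|Q^{1/2}(\Phi_x-\Phi_x^\star)\|_F^2+\|R^{1/2}(\Phi_u-\Phi_u^\star)\|_F^2.\tag{3}$$

We use the spatial Fourier description of the LQR [8]. A convolution $(Mx)^i=\sum_rM_rx^{i-r}$ has symbol $M(\theta)=\sum_rM_re^{-\mathrm ir\theta}$. We write $M$ for the operator on $X=\ell^2(\mathbb Z;\mathbb C^n)$, and $M_{(L)}$ for its periodization on a ring of $L$ sites.

Let $K_\star(\theta)$ be the LQR gain for $(A_0+B_0H(\theta),B_0,Q_0,R_0)$, and set
$$G(\theta)=H(\theta)+K_\star(\theta),\qquad F(\theta)=A_0+B_0G(\theta).$$
These symbols have real coefficients. The centralized CLMs are $\Phi_x^\star[k]=F_{(N)}^k$ and $\Phi_u^\star[k]=(G_{(N)}-H)F_{(N)}^k$.

The linearization of the Riccati equation at its stabilizing solution is an invertible Lyapunov operator. By the implicit function theorem, $F$ and $G$ are real analytic. They therefore extend to a strip $|\operatorname{Im}\theta|\le\eta_0$ on which $\|F(\theta)^k\|\le C\rho^k$ for some $\rho<1$. Shifting contours gives
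$$\|(F^k)_r\|+\|(GF^k)_r\|\le C\rho^ke^{-\eta_0|r|}.\tag{4}$$
Identify a ring of $L$ sites with an interval of $\mathbb Z$, and let $j$ be at distance $t$ from the complement of that interval. Summing the tails in (4) gives
$$\sum_k\Big(\|(F_{(L)}^k-F^k)1_j\|_F^2+\|(G_{(L)}F_{(L)}^k-GF^k)1_j\|_F^2\Big)\le Ce^{-2\eta_0t}.\tag{5}$$

Let $\chi(z,\theta)=\det(zI-F(\theta))$. For the lower bounds, we need some closed-loop pole to move with $\theta$.

**Assumption 1.** There is $z_0\in\mathbb C$ such that $\chi(z_0,\cdot)$ has a real zero, and both $\partial_z\chi$ and $\partial_\theta\chi$ are nonzero at each of its real zeros.

**Definition III.1.** The ring is *mirror symmetric* if $H_1=H_{-1}$. It is *winding* if, for some $z$, the closed curve $\theta\mapsto\chi(z,\theta)$, $\theta\in[0,2\pi]$, avoids $0$ and has nonzero winding number about $0$.

We use two classical results.

**Fact 1 (Gohberg–Krein [9]).** If $M(\theta)$ is continuous and invertible, the compression of $M$ to a left half-line is Fredholm. With our sign convention, its index is $-\operatorname{wind}\det M$.

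**Fact 2 (Turán–Nazarov [10]).** A trigonometric polynomial $T$ of degree at most $d$ satisfies $\sup|T|\le(C/|E|)^{2d}\sup_E|T|$ for every $E\subset[0,2\pi]$ of positive measure.

Taking $E$ to be the half of a fixed interval $I$ on which $|T|$ is smallest gives $\|T\|_{L^2}\le e^{C_Id}\|T\|_{L^2(I)}$. This extends entrywise to matrix polynomials.

## IV. Main Results

We treat (P) in two parts. We first construct two controllers, and then prove lower bounds of the same form. Recall that $q=d\min\{m,1\}$.

### A. Synthesis and Implementation

Partition the ring into consecutive *cores* with lengths between $d/4$ and $d/2$. There are at most $4N/d$ cores.

#### Step 1: Shared Sub-controllers

We let all disturbances in a core share one sub-controller, in the spirit of overlapping decompositions [11]. Extend core $b$ by $s=\lfloor q/(8n)\rfloor$ sites on each side, obtaining a block of length $L_b<d$. Let $E_b$ pad a vector on this block with zeros. We seek the closed loop
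$$\xi_b[t+1]=F_{(L_b)}\xi_b[t]+1_{\text{core }b}\,w[t+1],\qquad x=\sum_bE_b\xi_b.\tag{6}$$

The controller stores the entries of each $\xi_b$ outside its core and updates them by (6). That update does not involve $w$. The core entries are recovered from the measured $x$ by subtracting the stored entries at the same site. The control action is
$$u=\sum_bE_bG_{(L_b)}\xi_b-Hx.\tag{7}$$

**Lemma 1.** This controller is internally stabilizing and $d$-localizing, has memory $m$, and satisfies $J-J_\star\le CNd^{-1}e^{-cq}$.

*Proof.* Its order is at most $2ns\cdot4N/d\le mN$. Equation (7) gives $Ax+Bu=\sum_bE_bF_{(L_b)}\xi_b$, so (6) also holds on the cores. The plant and controller states are in linear bijection with $(\xi_b)_b$. Hence the closed-loop matrix is similar to the stable matrix $\bigoplus_bF_{(L_b)}$.

An impulse in core $b$ excites only $\xi_b$, which proves localization. To bound the cost, compare both the block response and the centralized ring response with the response on $\mathbb Z$. By (3) and (5), each core contributes at most $C\sum_{t>s}e^{-2\eta_0t}\le Ce^{-cq}$. ∎

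#### Step 2: A Static Gain from Wave Packets

Suppose the ring is mirror symmetric. Then $G(\theta)$ is real and even. We use the local cosine basis of Malvar and of Coifman and Meyer [12], [13].

Let core $b$ lie between the half-integers $a_b$ and $a_{b+1}=a_b+\ell_b$. Put $\beta(t)=\sin(\pi(1+t)/4)$ on $[-1,1]$, extended by $0$ on the left and $1$ on the right. For $0\le l<\ell_b$ define
$$\theta_{bl}=\frac{\pi(l+\frac12)}{\ell_b},\qquad g_b(i)=\beta\Big(\frac{8(i-a_b)}d\Big)\beta\Big(\frac{8(a_{b+1}-i)}d\Big),$$
$$\psi_{bl}(i)=\sqrt{2/\ell_b}\;g_b(i)\cos\big(\theta_{bl}(i-a_b)\big).$$

These vectors form an orthonormal basis of $\mathbb R^N$. Indeed, the normalized cosines restricted to core $b$ form its orthonormal DCT-IV basis, and they are even about $a_b$ and odd about $a_{b+1}$. The $\psi_{bl}$ are therefore the images of these bases under the disjoint plane rotations
$$e_{a+t}\mapsto\beta_+e_{a+t}+\beta_-e_{a-t},\qquad e_{a-t}\mapsto\beta_+e_{a-t}-\beta_-e_{a+t}.$$
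Here $a$ is a core endpoint, $t\in(0,d/8)$ is a half-integer, and $\beta_\pm=\beta(\pm8t/d)$.

Define the static controller
$$u=(\tilde G-H)x,\qquad\tilde G=\sum_{b,l}\psi_{bl}\psi_{bl}^T\otimes G(\theta_{bl}).\tag{8}$$

**Lemma 2.** On a mirror symmetric ring, (8) is stabilizing and $d$-localizing, and $J-J_\star\le CNd^{-2}$.

*Proof.* The closed-loop matrix $\tilde F$ satisfies
$$\tilde F^k=\sum_{b,l}\psi_{bl}\psi_{bl}^T\otimes F(\theta_{bl})^k,$$
and $\tilde G\tilde F^k$ has the same form. Thus $\|\tilde F^k\|\le C\rho^k$. Each $\psi_{bl}$ occupies fewer than $d$ consecutive sites, so the gain is $d$-localizing.

Since $G(\theta)$ is even, $G$ acts on a cosine of frequency $\theta$ as multiplication by $G(\theta)$. On $\mathbb Z$, the value of $G(\psi_{bl}\otimes I)-\psi_{bl}\otimes G(\theta_{bl})$ at site $i$ is therefore
$$\sqrt{2/\ell_b}\,\sum_rG_r\,\big(g_b(i-r)-g_b(i)\big)\cos\big(\theta_{bl}(i-r-a_b)\big).$$
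We have $\|g_b(\cdot-r)-g_b\|_2\le C|r|d^{-1/2}$. Each term of the sum is supported in two intervals shorter than $N$, so periodization increases its norm by at most $\sqrt2$. By (4), the periodized sum has norm at most $C/d$.

Summing over the basis gives $\|\tilde G-G_{(N)}\|_F^2\le CNd^{-2}$. Telescoping gives $\|\tilde F^k-F_{(N)}^k\|_F\le Ck\rho^{k-1}\|\tilde G-G_{(N)}\|_F$. Since $\Phi_u[k]=(\tilde G-H)\tilde F^k$, the claim follows from (3). ∎

**Theorem 3.** Every ring (1) satisfies $\delta_N(d,m)\le Cd^{-1}e^{-cq}$ for all $m\in[0,\infty]$. A mirror symmetric ring also satisfies $\delta_N(d,m)\le\delta_N(d,0)\le Cd^{-2}$. Both bounds are achieved with communication over at most $d$ hops.

*Proof.* Apply Lemmas 1 and 2. In Step 1, keep each stored entry at the site that indexes it. Every update then involves only neighboring sites and sites in a common block. The gain (8) has bandwidth at most $d$. ∎

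### B. Lower Bounds

We now impose Assumption 1. Fix a feasible controller for (P), and write $\delta=(J-J_\star)/N$ for its loss.

#### Step 1: Unlimited Memory

**Lemma 4.** Whatever the controller order, $\delta\ge e^{-Cd}$.

*Proof.* Let $\tau^2=\sum_k\sum_{|r|>d}\|(F^k)_r\|_F^2$. Choose real $\theta_1,\theta_2$ such that $z_0$ is an eigenvalue of $F(\theta_1)$ but not of $F(\theta_2)$. Let $p$ be the characteristic polynomial of $F(\theta_2)$, scaled so that $|p(z_0)|=2$. Then $p(F(\theta))$ has spectral radius at least $1$ on an interval around $\theta_1$. By Cayley–Hamilton, $\|p(F(\theta))\|_F\le1/2$ on an interval $I$ around $\theta_2$.

Let $T$ be the Fourier truncation of $p(F)^l$ to degree $d$, and let $t=\|p(F)^l-T\|_{L^2}$. Expanding $p^l$ shows that $t\le C^l\tau$. Fact 2 gives
$$c-t\le\|T\|_{L^2}\le e^{Cd}\|T\|_{L^2(I)}\le e^{Cd}(2^{-l}+t).$$
Taking $l$ to be a large constant multiple of $d$ yields $t\ge e^{-Cd}$, and hence $\tau\ge e^{-Cd}$.

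The localized response vanishes beyond distance $d$. Applying (3) and (5) to each column gives $\sqrt\delta\ge c(\tau-Ce^{-\eta_0N/3})$. This proves the claim for $N\ge Cd$. ∎

#### Step 2: A Test Arc

The next lemma shows that a small imaginary shift of $\theta$ always creates winding.

**Lemma 5.** There is a fixed compact smooth arc $\Lambda\subset\mathbb C$, with normalized arclength $\mu$, such that the following holds for one choice of $\eta=\pm1/d$.

1. The curve $\chi(z,\cdot+\mathrm i\eta)$ avoids $0$ and has the same nonzero winding number for all $z\in\Lambda$.
2. There are continuous functions $\gamma_z(\theta)\ge\|(z-F(\theta+\mathrm i\eta))^{-1}\|$ such that, for every real $\theta$,
$$\int\gamma_z(\theta)\,d\mu(z)\le C\log d,\qquad\int\gamma_z(\theta)^2\,d\mu(z)\le Cd.\tag{9}$$

For a winding ring one may instead take $\eta=0$ and $\gamma_z\equiv C$, with another fixed arc.

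*Proof.* For $z$ near $z_0$, the zeros of $\chi(z,\cdot)$ in a thin strip are simple and finite in number modulo $2\pi$. They are holomorphic functions $\zeta_a(z)$ with $\zeta_a'\ne0$.

On the analytic arc where $\zeta_1$ is real, each $\operatorname{Im}\zeta_a$ either vanishes identically or has isolated zeros. Choose a compact subarc $\Lambda$ that avoids these isolated zeros, and narrow the strip to exclude the nonreal $\zeta_a$. For $z\in\Lambda$, the remaining zeros are real and simple, and there is at least one.

By the argument principle, the winding numbers on the lines $\operatorname{Im}\theta=\pm1/d$ differ. One of them is therefore nonzero, and by continuity it is constant on $\Lambda$. By compactness and Cramer's rule we may take
$$\gamma_z(\theta)=\frac{C}{d^{-1}+\min_a|\theta-\zeta_a(z)|},$$
with distances modulo $2\pi$. Each $\zeta_a$ moves with nonzero speed along $\Lambda$, which gives (9).

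For a winding ring, take a short segment through the point $z$ in Definition III.1. ∎

Reversing the ring and changing the sign of $\eta$ reverses the winding number without changing the loss. We may thus assume that the winding number in Lemma 5 is **negative**.

#### Step 3: A Window with Little Memory

Let $\mathcal Z$ be the space of plant trajectories of the unforced closed loop with $x[0]=0$. We work over $\mathbb C$. Such a trajectory is determined by the initial controller state, so $\dim\mathcal Z\le mN$.

The ring contains at least $cN/d$ disjoint windows of $10d+1$ sites. The subspaces of $\mathcal Z$ supported in these windows are independent, so their dimensions sum to at most $mN$. The loss (3) is also a sum over columns.

By Markov's inequality, some window is within three times the average in both quantities. Label it $[-5d,5d]$ and put $S=[-3d,3d]$. Using (5), we obtain
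$$\kappa:=\dim\{\xi\in\mathcal Z:\ \xi\text{ is supported in }[-5d,5d]\}\le Cmd,\tag{10}$$
$$\varepsilon^2:=\sum_k\|(\Phi_x[k]-F^k)1_S\|_F^2\le C(d\delta+e^{-cd}).\tag{11}$$

#### Step 4: An Invariant Half-Line

Localization forces the closed loop to have an invariant subspace resembling a half-line. We now describe such a subspace using only $\kappa$ extra coordinates. Let $X_{\le b}$ denote the vectors supported on sites $i\le b$, and let $F_\eta$ have symbol $F(\theta+\mathrm i\eta)$.

**Lemma 6.** Suppose $\varepsilon\le1$ and $|\eta|\le1/d$. There are a Hilbert space $\mathfrak h$ with $\dim\mathfrak h\le\kappa$ and an operator
$$\mathcal F=\begin{bmatrix}F_\eta+\Delta&Y\\W&Z\end{bmatrix}\quad\text{on }X\oplus\mathfrak h$$
that leaves invariant a subspace $X_{\le-d}\oplus V_0$ with $\dim V_0<\infty$. Moreover,
$$\|Y\|+\|Z\|\le C,\qquad\|\Delta\|_F+\|W\|_F\le C\bar\varepsilon,\qquad\bar\varepsilon:=\varepsilon+e^{-cd}.$$

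*Proof.* Let $\mathcal T=\ell^2(\mathbb N;X)$ be the space of trajectories, with time shift $(\sigma\xi)[k]=\xi[k+1]$. Let $\mathcal T_{\le b}$ consist of those supported on sites $i\le b$ at all times.

Define a linear map $\Phi:X\to\mathcal T$ as follows. For $x$ supported in $S$, let $\Phi x=(\Phi_x[k]x)_k$. For $x$ supported outside $S$, let $\Phi x=(x,0,0,\dots)$. Write $\Phi[1]x=(\Phi x)[1]$. Also put $\Phi^\star x=(F^kx)_k$ and $D=\Phi-\Phi^\star$. Then $\|D1_S\|_F=\varepsilon$ and $\|\Phi\|\le C$, and $\Phi$ enlarges supports by at most $d$ sites.

*Extra coordinates.* Let $\mathcal M$ be the linear span of all $\sigma^k\Phi x$. Define
$$\mathcal N_b=\{h\in\mathcal M\cap\mathcal T_{\le b}:h[0]=0\}.$$
Every $h\in\mathcal N_d$ has the form $\xi-(\xi[0],0,0,\dots)$, where $\xi$ is an unforced ring trajectory supported in $[-4d,4d]$ and $\xi[0]$ vanishes on $S$. In particular, $\mathcal N_d$ is finite dimensional. Let $\mathfrak h=\mathcal N_d\ominus\mathcal N_0$, and let $P$ be the orthogonal projection of $\mathcal T$ onto $\mathfrak h$.

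Subtract from $\xi$ the ring's impulse response to $\xi[0]$. The result lies in $\mathcal Z$, is supported in $[-5d,5d]$, and agrees with $h$ on sites $1,\dots,d$. An element of $\mathfrak h$ is determined by its values on those sites. Hence $\dim\mathfrak h\le\kappa$.

*Invariance for $\eta=0$.* Define
$$V=\{(x,h)\in X\oplus\mathfrak h:\ \Phi x+h\in\mathcal T_{\le0}\}.$$
Localization and evaluation at time $0$ give $X_{\le-d}\oplus0\subset V\subset X_{\le0}\oplus\mathfrak h$. Thus $V$ has the required form.

For $(x,h)\in V$ we have $\sigma(\Phi x+h)=\Phi x'+h'$, where
$$x'=\Phi[1]x+h[1],\qquad h'=(\sigma\Phi-\Phi\,\Phi[1])x+\big(\sigma h-\Phi(h[1])\big).$$
The shifted trajectory lies in $\mathcal M\cap\mathcal T_{\le0}$. Therefore $x'\in X_{\le0}$ and $h'\in\mathcal N_d$. Since $h'-Ph'\in\mathcal N_0$, we get $(x',Ph')\in V$. Now set
$$\Delta=1_{>-d}(\Phi[1]-F)1_{\le0},\qquad Yh=1_{>-d}\,h[1],$$
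$$W=P(\sigma\Phi-\Phi\,\Phi[1])1_{\le0},\qquad Zh=P\big(\sigma h-\Phi(h[1])\big).$$
Then $\mathcal F(x,h)$ differs from $(x',Ph')$ by an element of $X_{\le-d}$. Hence $\mathcal FV\subset V$.

*Norm bounds.* We have $\|Y\|\le1$ and $\|Z\|\le1+\|\Phi\|$, and the range of $Y$ is supported in $(-d,d]$.

For $x\in X_{\le-2d}$, the trajectory $(\sigma\Phi-\Phi\,\Phi[1])x$ lies in $\mathcal N_0$, so $Wx=0$. For $x$ supported in $(-2d,0]$, both $x$ and $\Phi[1]x$ are supported in $S$. Since $\sigma\Phi^\star=\Phi^\star F$,
$$\sigma\Phi-\Phi\,\Phi[1]=\sigma D-\Phi^\star D[1]-D\,\Phi[1].$$
It follows that $\|W\|_F\le C\varepsilon$.

The blocks $\Delta(i,j)$ with $i\le d$ and $j>-2d$ have total Frobenius norm at most $\varepsilon$. Every other nonzero block has $r=i-j>d$ and equals $-F_r$. There are at most $2r$ such blocks for each $r$, so (4) gives $\|\Delta\|_F\le C\bar\varepsilon$.

*General $\eta$.* Conjugate by the weight $e^{\eta i}$ on $X$ and the identity on $\mathfrak h$. This changes $F$ to $F_\eta$. It changes the bounds for $Y$, $W$ and the first group of blocks of $\Delta$ by a factor of at most $e^3$. The remaining blocks contribute at most $C\sum_{r>d}re^{-2(\eta_0-1/d)r}\le Ce^{-cd}$ to $\|\Delta\|_F^2$.

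Replace $V_0$ by its weighted image. Invariance holds on finitely supported vectors by conjugation, and extends to the whole subspace by continuity. ∎

#### Step 5: The Index Obstruction

A Fredholm index is a classical obstruction to approximate triangular form [14]. We quantify it with a Birman–Schwinger factorization, averaged over $\Lambda$.

**Lemma 7.** We have $\bar\varepsilon^{\,2}\ge c\min\{d^{-1},e^{-C\kappa}\}$. For a winding ring, $\bar\varepsilon^{\,2}\ge ce^{-C\kappa}$.

*Proof.* Both claims are immediate if $\varepsilon>1$, so we may apply Lemma 6. Fix $z\in\Lambda$, and restrict $z-\mathcal F$ to the invariant subspace. Up to a compact perturbation and a finite-dimensional summand, this restriction is the compression of $z-F_\eta$ to $X_{\le-d}$. By Fact 1 its index is positive, so it has a nonzero kernel vector $(x,h)$.

If $z$ is not an eigenvalue of $Z$, then $x\neq0$ and
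$$x=(z-F_\eta)^{-1}\big(\Delta+Y(z-Z)^{-1}W\big)x.$$
Let $\Gamma_z$ have the scalar symbol $\gamma_z^{1/2}$. Then $(z-F_\eta)^{-1}=\Gamma_zU_z\Gamma_z$ with $\|U_z\|\le1$. Applying the last equation to $\Gamma_z^{-1}x$ gives
$$1\le\|\Gamma_z\Delta\Gamma_z\|_F+\|(z-Z)^{-1}\|\,\|\Gamma_zY\|_F\,\|W\Gamma_z\|_F.\tag{12}$$
The second term is absent if $\mathfrak h=0$.

We first bound the resolvent of $Z$. If $\lambda_1,\dots,\lambda_k$ are its eigenvalues, where $k\le\kappa$, then
$$\|(z-Z)^{-1}\|\le\|z-Z\|^{k-1}\prod_{a}|z-\lambda_a|^{-1}.$$
The integral $\int\log^+|z-\lambda|^{-1}\,d\mu(z)$ is bounded uniformly in $\lambda$. Hence $\int\log^+\|(z-Z)^{-1}\|\,d\mu\le C\kappa$. By Markov's inequality, $\|(z-Z)^{-1}\|\le e^{C\kappa}$ on a set $\Lambda'$ with $\mu(\Lambda')\ge1/2$.

For a winding ring, use $\eta=0$ and $\gamma_z\equiv C$. At any $z\in\Lambda'$, inequality (12) gives $1\le Ce^{C\kappa}\bar\varepsilon$. This is the second claim.

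In general, write the operators as kernels in the Fourier variable. For example,
$$\|\Gamma_z\Delta\Gamma_z\|_F^2=\iint\gamma_z(\theta)\gamma_z(\theta')\,\|\hat\Delta(\theta,\theta')\|_F^2\,d\theta\,d\theta'.$$
By (9), Fubini's theorem and Cauchy–Schwarz,
$$\int\|\Gamma_z\Delta\Gamma_z\|_F^2\,d\mu\le Cd\,\bar\varepsilon^{\,2},$$
$$\int\|\Gamma_zY\|_F^2\,d\mu\le C\kappa\log d,\qquad\int\|W\Gamma_z\|_F^2\,d\mu\le C\bar\varepsilon^{\,2}\log d.$$
Integrating (12) over $\Lambda'$ yields
$$1\le C\big(\sqrt d+e^{C\kappa}\log d\big)\bar\varepsilon.$$
Finally, $e^{C\kappa}\log d\le e^{2C\kappa}+\log^2d$ and $\log^2d\le C\sqrt d$. This proves the first claim. ∎

**Theorem 8.** Let the ring (1) satisfy Assumption 1. There are $c,C,d_0>0$ such that, for all $d\ge d_0$, $N\ge Cd$ and $m\in[0,\infty]$, with $q=d\min\{m,1\}$,
$$\frac cd\min\Big\{\frac1d,\,e^{-Cq}\Big\}\le\delta_N(d,m)\le\frac Cd\,e^{-cq}.\tag{13}$$
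If the ring is mirror symmetric, then
$$\frac cd\min\Big\{\frac1d,\,e^{-Cq}\Big\}\le\delta_N(d,m)\le\frac Cd\min\Big\{\frac1d,\,e^{-cq}\Big\}.\tag{14}$$
If the ring is winding, then
$$\frac cd\,e^{-Cq}\le\delta_N(d,m)\le\frac Cd\,e^{-cq}.\tag{15}$$

*Proof.* The upper bounds are Theorem 3. For any feasible controller, Lemma 7 together with (10) and (11) gives constants $c_1,C_1$ such that
$$d\delta+e^{-c_1d}\ge c\min\{d^{-1},e^{-C_1md}\}.$$
For a winding ring, the minimum may be replaced by $e^{-C_1md}$.

Put $m_0=\min\{1,c_1/(2C_1)\}$. If $m\le m_0$ and $d$ is large, then $e^{-c_1d}$ is at most half the right side, and the lower bounds follow. If $m>m_0$, then $q\ge m_0d$, and Lemma 4 gives $\delta\ge e^{-Cq/m_0}$. ∎

*Remark 1.* Let $e^{-cd}\le\epsilon\le d^{-3}$, with $c$ sufficiently small. By (13), the least memory that attains loss $\epsilon$ is
$$m=\Theta\big(d^{-1}\log(1/\epsilon)\big).$$
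This holds for every ring satisfying Assumption 1. In this range, radius and memory can be traded at a fixed product.

*Remark 2.* On a mirror symmetric ring, (14) shows that the loss remains $\Theta(d^{-2})$ as long as $m\le c(\log d)/d$. Below this threshold, memory improves on the static gain (8) by at most a constant factor.

## V. The Scalar Chain

We apply Theorem 8 to Example 1. Write $a(\theta)=a_0+h_1e^{-\mathrm i\theta}+h_{-1}e^{\mathrm i\theta}$. The scalar Riccati equation shows that $F=0$ where $a=0$. Elsewhere $F$ is a positive multiple of $a$, with $|F|<1$ and
$$|F|+\frac1{|F|}=|a|+\frac{1+Q_0/R_0}{|a|}.\tag{16}$$
The map $a\mapsto F$ is thus at most two-to-one. If $(h_1,h_{-1})\ne(0,0)$, then $F$ is nonconstant and analytic, so it has finitely many critical values on the real axis. Any other value in its range serves as $z_0$ in Assumption 1.

*Symmetric coupling.* If $h_1=h_{-1}\neq0$, then (14) applies. The best static loss is $\Theta(d^{-2})$.

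*Asymmetric coupling.* Suppose that $|h_1|\ne|h_{-1}|$ and $|a_0|+|h_1|+|h_{-1}|\le\sqrt{1+Q_0/R_0}$. Then $a(\theta)$ traces an ellipse once. By (16), the map $a\mapsto F$ is injective on a disk containing that ellipse. Hence $F(\theta)$ traces a Jordan curve once, and the ring is winding. The best static loss is $\Theta(d^{-1})$.

The coupling used in [3] has $a_0=0.25$ and $h_{\pm1}=0.5$. On a fully actuated ring with $Q_0=R_0=1$, its static loss is $\Theta(d^{-2})$. Any sufficiently small nonzero change in $h_1$ alone makes the loss $\Theta(d^{-1})$.

## VI. Conclusion

For mirror symmetric and for winding rings satisfying Assumption 1, we determined how the cost of exact localization depends jointly on radius and controller order. Any fixed positive density of controller states gives exponentially small loss. Static gains give polynomially small loss, with exponent $2$ in the symmetric case and $1$ in the winding case.

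The constants in the exponents are not matched. For rings in neither class, (13) only places the static loss between orders $d^{-2}$ and $d^{-1}$. Heterogeneous networks and higher-dimensional lattices are not covered.
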